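# Sparsified AMSGrad with Delayed Gradients: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of *Distributed Adaptive Optimization with Gradient Sparsification* [3], a regret bound for AMSGrad with sparsified and delayed gradients. The theorem is false as printed: two coefficients are too small, and the bound can fail on flat domains. We prove a corrected theorem from a single one-step inequality, and show by examples that each of the three defects needs a repair. The proof uses no variance estimate and no relation between the two momentum parameters.

## 1 INTRODUCTION

In distributed training, the gradient that reaches the server is usually both out of date and compressed. If the server runs an adaptive method, this gradient determines the direction of the update and also the metric in which the update is projected. This paper gives a short analysis of that situation for convex losses.

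**Delayed gradients.** For smooth convex problems, Agarwal and Duchi [1] showed that a delay affects only lower-order terms in the rate of non-adaptive methods. Feyzmahdavian et al. [5] sharpened this result. As in [5], we linearize the loss at the stale iterate.

**Gradient compression.** We consider the unbiased coordinate sampling of Wangni et al. [14], with probabilities that may depend on the past. This covers the adaptive scheme of [3]. Compression with error feedback is a different approach, studied for AMSGrad in [8].

**Adaptive optimization.** AMSGrad is due to Reddi et al. [11]. A telescoping error in their first analysis was identified in [13], and Alacaoglu et al. [2] gave a cleaner analysis without delays. Apart from [3], the closest work is that of Xu et al. [15]. Their convex rate with delays rests on four lemmas, and is proved for a box domain, a constant learning rate and a weighted average of the iterates. General constraints are treated in [7] for a different asynchronous algorithm. The recent work [6] concerns unconstrained non-convex problems.

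**Our contributions.** The proof of [3, Theorem 3] uses eight lemmas and the proof of a sequential regret bound. We obtain the following.

- We replace this machinery by one lemma, in which convexity of a squared norm disposes of the momentum. The comparison of the two exponential averages, the four-point Bregman identity and the variance bound are no longer needed. On a box, the theorem follows in two short steps.
- We handle other domains by applying the same inequality with earlier iterates as comparators. This device comes from the last-iterate analysis of SGD [12]. We know of no earlier valid proof for these domains.
- We give counterexamples to the printed statement, which therefore cannot be proved verbatim. Remark 2 lists every difference between that statement and ours.

**Roadmap.** Section 2 fixes the setting. Section 3 proves the one-step inequality and the sequential bound. Section 4 proves the main theorem. Section 5 contains the counterexamples, which the proofs do not use, and Section 6 concludes.

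## 2 BACKGROUND AND NOTATIONS

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Powers, quotients, absolute values and inequalities of vectors are element-wise, with $0/0=0$. A *box* is a product of intervals.

### 2.1 Stochastic convex optimization with sparsified gradients

We minimize a differentiable function $f$ over a compact convex set $\mathcal W\subset\mathbb R^d$, and $w^*$ is a minimizer. At the iterate $w_t$, a worker draws a stochastic gradient $g_t$ and chooses probabilities $p_t$ from $g_t$ and the past. It then transmits

$$\tilde g_{t,i}=\begin{cases}g_{t,i}/p_{t,i}&\text{with probability }p_{t,i},\\ 0&\text{otherwise.}\end{cases}$$

The constant $p_{min}>0$ is a lower bound on $p_{t,i}$ for all $t\le T$ and $i$ with $g_{t,i}\ne0$. The sigma-field $\mathcal F_t$ contains all the randomness used to produce $\tilde g_1,\dots,\tilde g_t$.

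### 2.2 AMSGrad with constant delay

Fix an integer delay $\tau\ge0$. At time $t$ the server receives $u_t=\tilde g_{t-\tau}$. The start-up phase is left unspecified in [3], and we set $u_t=0$ for $t\le\tau$.

> **Algorithm 1: AMSGrad [11] with inputs $u_t$**
>
> Input: $w_1\in\mathcal W$, $\eta>0$ and $\beta_1,\beta_2\in[0,1)$. Set $m_0=v_0=\hat v_0=0$.
>
> For $t=1,2,\dots$, with $\eta_t=\eta/\sqrt t$ and $\beta_{1,t}=\beta_1/t$:
>
> 1. $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})u_t$
> 2. $v_t=\beta_2v_{t-1}+(1-\beta_2)u_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$
> 3. $w_{t+1}=\Pi_t(w_t-m_t/h_t)$, where $h_t=\sqrt{\hat v_t}/\eta_t$

Here $\Pi_t$ is the projection onto $\mathcal W$ in the seminorm $\|x\|_t^2=\sum_ih_{t,i}x_i^2$. If zero weights cause a tie, we take the minimizer nearest to $w_t$. First-order optimality gives $\|\Pi_t(y)-z\|_t\le\|y-z\|_t$ for all $z\in\mathcal W$. With $h_0=0$, the weights $h_t$ are non-decreasing in $t$, and $h_\tau=0$.

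## 3 ADAPTIVE OPTIMIZATION WITHOUT DELAY

We keep the assumptions of [3], except that we omit the variance bound.

- **A1.** (Convexity) $f(w)-f(z)\le\langle\nabla f(w),w-z\rangle$ for $w,z\in\mathcal W$.
- **A2.** (Bounded diameter) $\|w-z\|\le D$ for $w,z\in\mathcal W$.
- **A3.** (Bounded gradient) $\|g_t\|_\infty\le G_\infty$, and $\|\nabla f\|_\infty\le G_\infty$ on $\mathcal W$.
- **A4.** (Unbiasedness) $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla f(w_t)$. The same then holds for $\tilde g_t$.

Both theorems have the leading term

$$C=\frac{3dD^2G_\infty\sqrt T}{2\eta(1-\beta_1)\,p_{min}}+\frac{\eta\sqrt{\log T+1}}{(1-\beta_1)\sqrt{1-\beta_2}}\,\mathbb E\Big[\sum_{i=1}^d\|\tilde g_{1:T,i}\|\Big].$$

**Theorem 1.** *Under **A1–A4** and with $\tau=0$, we have $\mathbb E\sum_{t=1}^T(f(w_t)-f(w^*))\le C$.*

For the proofs, put $c_t=\eta_t/\sqrt{1-\beta_2}$ and

$$X=\frac{dD^2G_\infty\sqrt T}{2\eta\,p_{min}},\qquad Y=\frac1{1-\beta_1}\sum_{t=1}^Tc_t\,\mathbb E\|u_t\|_1,\qquad R=(1+4\beta_1)X+\frac Y2 .$$

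By Cauchy–Schwarz, $Y$ is at most the second term of $C$. The first term is $3X/(1-\beta_1)$, and

$$\frac3{1-\beta_1}\ge3(1+\beta_1+\beta_1^2)=\frac94+6\beta_1+3\Big(\beta_1-\frac12\Big)^2.$$

Hence, for every $\tau$,

$$C\ge\tfrac32R+\tfrac34X\qquad\text{and}\qquad C\ge R+X+\tfrac12Y.\tag{1}$$

**Lemma 1.** *Assume **A2** and **A3**, and let $\tau\ge0$. There are random variables $r_t\ge0$ with $\mathbb E\sum_{t=1}^Tr_t\le R$ such that, for all $t\le T$ and $z\in\mathcal W$,*

$$\langle u_t,w_t-z\rangle\le\tfrac12\|w_t-z\|_{t-1}^2-\tfrac12\|w_{t+1}-z\|_t^2+r_t .$$

*Proof.* For $s\le t$ we have $(1-\beta_2)u_s^2\le v_s\le\hat v_t$, and $m_s$ is a convex combination of $0,u_1,\dots,u_s$. Therefore, as in [15],

$$|u_s|,\ |m_s|\le\sqrt{\hat v_t/(1-\beta_2)}=c_th_t\qquad(s\le t).\tag{2}$$

In particular, $\|y/h_t\|_t^2\le c_t\|y\|_1$ for $y=u_t$ and $y=m_{t-1}$. Let $x=w_t-z$. By the projection inequality and convexity of $\|\cdot\|_t^2$,

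$$\begin{aligned}\|w_{t+1}-z\|_t^2&\le\|x-m_t/h_t\|_t^2\le\|x-u_t/h_t\|_t^2+\beta_{1,t}\|x-m_{t-1}/h_t\|_t^2\\&\le\|x\|_t^2-2\langle u_t,x\rangle+c_t\|u_t\|_1+2\beta_{1,t}\big(\|x\|_t^2+c_t\|m_{t-1}\|_1\big).\end{aligned}$$

Since $|x_i|\le D$, the claimed inequality holds with

$$r_t=\frac{D^2}2\|h_t-h_{t-1}\|_1+\frac{\beta_1D^2}t\|h_t\|_1+\frac{c_t}2\Big(\|u_t\|_1+\frac{2\beta_1}t\|m_{t-1}\|_1\Big).$$

As $|u_s|\le G_\infty/p_{min}$, we also have $\sqrt{\hat v_t}\le G_\infty/p_{min}$ in each coordinate. So the first terms telescope to at most $X$. The second terms sum to at most $4\beta_1X$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Using $m_0=0$ and unrolling $m_{t-1}$, the third term is at most $\frac12\sum_{s\le t}\beta_1^{t-s}c_s\|u_s\|_1$. Its expected sum is thus at most $Y/2$. □

*Proof (of Theorem 1).* By **A1** and **A4**, $\mathbb E[f(w_t)-f(w^*)]\le\mathbb E\langle u_t,w_t-w^*\rangle$. Summing Lemma 1 with $z=w^*$ bounds the regret by $R\le C$. □

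**Remark 1.** The corresponding bound in [3] has $\sqrt{p_{min}}$ where $C$ has $p_{min}$. It relies on the claim $\mathbb E\sqrt{\hat v_{t,i}}\le G_\infty/\sqrt{p_{min}}$ [3, Lemma 2], whose proof treats the random time of a maximum as fixed. Inserting that claim above would give the printed coefficient, which Example 1 rules out.

## 4 NON-SYNCHRONOUS ADAPTIVE OPTIMIZATION

### 4.1 Smoothness assumptions

The first assumption below is from [3]. The second is needed only when $\mathcal W$ is not a box.

- **B1.** (Smoothness) $\|\nabla f(w)-\nabla f(z)\|\le L\|w-z\|$ for $w,z\in\mathcal W$.
- **B2.** (Non-degeneracy) **A1** and **B1** hold on some convex set that contains $\mathcal W$ and has an interior point.

Assumption **B2** adds nothing if $\mathcal W$ has an interior point, or if $f$ is convex and $L$-smooth on $\mathbb R^d$. We use it through the Baillon–Haddad theorem [4], in the form of [10, Theorem 3.1]: a convex function with $L$-Lipschitz gradient on an open convex set satisfies there

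$$\|\nabla f(w)-\nabla f(z)\|^2\le L\langle\nabla f(w)-\nabla f(z),w-z\rangle.\tag{3}$$

Under **B2**, this extends to all $w,z\in\mathcal W$ by continuity.

### 4.2 Theoretical results

**Theorem 2.** *Assume **A1–A4** and **B1**. Let $K=1/2$ if $\mathcal W$ is a box. Otherwise assume **B2** and let $K=54$. Then for all $\tau\ge0$ and $T\ge1$,*

$$\mathbb E\sum_{t=1}^T\big(f(w_{t+1})-f(w^*)\big)\le C+\tau dDG_\infty+\frac{Kd(\tau+1)^2\eta^2L}{1-\beta_2}(\log T+1).\tag{4}$$

**Remark 2.** Put $\gamma=\beta_1/\sqrt{\beta_2}$ and $\kappa=(1-\beta_1)(1-\beta_2)(1-\beta_1/\beta_2)$, and let $\sigma^2$ bound the variance of $g_t$. The bound claimed in [3, Theorem 3], which is meaningful for $\beta_1<\beta_2$, is

$$\begin{aligned}&\frac{3dD^2G_\infty\sqrt T}{2\eta(1-\beta_1)\sqrt{p_{min}}}+\frac{\eta\sqrt{\log T+1}}{(1-\gamma)\sqrt{1-\beta_2}}\,\mathbb E\Big[\sum_i\|\tilde g_{1:T,i}\|\Big]\\&+\tau dDG_\infty+\frac{(\tau+1)^2\eta^2L}{2\kappa}(\log T+2)\\&+\Big(\frac{1-p_{min}}{p_{min}}dG_\infty^2+\frac{\sigma^2}{p_{min}}+\frac{\eta^2d}\kappa\Big)\sqrt T+\frac{Ld\eta^2}{2\kappa}(\log T+1).\end{aligned}\tag{5}$$

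Theorem 2 makes three repairs:

1. The first term has $p_{min}$ in place of $\sqrt{p_{min}}$ (see Example 1).
2. The $(\tau+1)^2$ term gains a factor of at most $2Kd$, which equals $d$ on a box (see Example 2).
3. Domains other than boxes must satisfy **B2** (see Example 3).

In every other respect (4) is at least as strong as (5). Indeed, $\gamma\ge\beta_1$ and $\kappa\le1-\beta_2$, and the whole last line of (5) is absent from (4).

*Proof (of Theorem 2).* Any two values of $f$ on $\mathcal W$ differ by at most $\Omega=\sqrt d\,DG_\infty$. We may therefore assume $T>\tau$. Suppose first that $\tau\ge1$, and put

$$Z=Ld\tau^2\sum_{t=1}^Tc_t^2\le\frac{d\tau^2\eta^2L}{1-\beta_2}(\log T+1).$$

Below, $\sum_t$ runs over $\tau<t\le T$.

**Step 1. Linearizing at the stale iterate.** Define

$$\Delta_t=w_t-w_{t-\tau},\qquad e_t=f(w_t)-f(w_{t-\tau})-\langle\nabla f(w_{t-\tau}),\Delta_t\rangle,\qquad S=R+\sum_t\mathbb E\,e_t .$$

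By convexity, $f(w_t)-f(z)\le\langle\nabla f(w_{t-\tau}),w_t-z\rangle+e_t$. The iterates $w_1,\dots,w_t$ are $\mathcal F_{t-\tau-1}$-measurable, and $\mathbb E[u_t\mid\mathcal F_{t-\tau-1}]=\nabla f(w_{t-\tau})$. So for $z=w^*$, and for $z=w_s$ with $s\le t$, Lemma 1 gives

$$\mathbb E[f(w_t)-f(z)]\le\mathbb E\Big[\tfrac12\|w_t-z\|_{t-1}^2-\tfrac12\|w_{t+1}-z\|_t^2+r_t+e_t\Big].\tag{6}$$

Take $z=w^*$ and sum, using $h_\tau=0$. This accounts for all but $\tau$ of the iterates $w_2,\dots,w_{T+1}$, so

$$\mathbb E\sum_{t=1}^T\big(f(w_{t+1})-f(w^*)\big)\le S+\tau\Omega.\tag{7}$$

**Step 2. Boxes.** On a box the projection acts coordinate by coordinate, so (2) gives $|w_{s+1,i}-w_{s,i}|\le c_s$. By **B1**,

$$e_t\le\tfrac L2\|\Delta_t\|^2\le\tfrac L2d\tau^2c_{t-\tau}^2 .$$

Thus $S\le R+Z/2$, and (4) follows from (1) and (7).

**Step 3. Other domains.** Here $d\ge2$. We bound the movement of the iterates in terms of $S$, and then bound $S$ in terms of the movement. For $0\le j\le\tau$, let

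$$M_j=\tfrac12\sum_t\mathbb E\|w_t-w_{t-j}\|_{t-1}^2 .$$

Sum (6) with $z=w_{t-j}$, where $j<\tau$. The left side telescopes to at least $-j\Omega$. Since $h_\tau=0$, the right side is at most $M_j-M_{j+1}+S$. As $M_0=0$, summing over $j$ gives

$$M_\tau\le\tau S+\tfrac12\tau^2\Omega.\tag{8}$$

Next let $\delta_t=\nabla f(w_t)-\nabla f(w_{t-\tau})$ and $\rho>0$. The inequality $|x|\le\rho+x^2/(4\rho)$ and (3) give, respectively,

$$\langle\delta_t,\Delta_t\rangle\le\rho\sqrt d\,\|\delta_t\|+\frac{\langle|\delta_t|,\Delta_t^2\rangle}{4\rho},\qquad\rho\sqrt d\,\|\delta_t\|\le\frac{Ld\rho^2+\langle\delta_t,\Delta_t\rangle}2 .$$

Together with convexity, these imply

$$e_t\le\langle\delta_t,\Delta_t\rangle\le Ld\rho^2+\frac{\langle|\delta_t|,\Delta_t^2\rangle}{2\rho}.\tag{9}$$

Write $a_t=\sqrt{\hat v_t}$, continuing the recursion up to time $T+\tau$. This involves only $\tilde g_1,\dots,\tilde g_T$. The vector $\Delta_t$ is $\mathcal F_{t-\tau-1}$-measurable, so it is fixed before $u_t=\tilde g_{t-\tau}$ and $u_{t+\tau}=\tilde g_t$ are drawn. By **A4**, the conditional Jensen inequality and (2),

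$$\mathbb E\langle|\delta_t|,\Delta_t^2\rangle\le\mathbb E\langle|u_t|+|u_{t+\tau}|,\Delta_t^2\rangle\le\frac{\mathbb E\langle a_t+a_{t+\tau},\Delta_t^2\rangle}{\sqrt{1-\beta_2}}.$$

Choose $\rho=6\tau c_{t-1}$ in (9). Since $a_t$ is non-decreasing and $\Delta_{t,i}^2\le D^2$, we get

$$\mathbb E\,e_t\le36Ld\tau^2c_{t-1}^2+\frac{\mathbb E\|\Delta_t\|_{t-1}^2}{6\tau}+\frac{D^2\sqrt T}{12\tau\eta}\,\mathbb E\big[\|a_t\|_1+\|a_{t+\tau}\|_1-2\|a_{t-1}\|_1\big].$$

Summed over $t$, the bracket telescopes to at most $(\tau+2)\|a_{T+\tau}\|_1\le3\tau dG_\infty/p_{min}$. By (8),

$$S\le R+36Z+\frac{M_\tau}{3\tau}+\frac X2\le R+36Z+\frac S3+\frac{\tau\Omega}6+\frac X2 .$$

Since $S$ is finite, we obtain $S\le\frac32R+\frac34X+54Z+\frac14\tau\Omega$. Now (4) follows from (1) and (7), because $\frac54\sqrt d\le d$ for $d\ge2$.

**The case $\tau=0$.** By the proof of Theorem 1, the left side of (4) is at most $R+\mathbb E[f(w_{T+1})-f(w_1)]$. Along the segment from $w_1$ to $w_{T+1}$, use **B1** up to distance $\eta/2$ and **A3** on the rest, whose length is at most $(D-\eta/2)_+\le D^2/(2\eta)$. As $\|\nabla f(w_1)\|\le\mathbb E\|u_1\|_1$, this gives

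$$f(w_{T+1})-f(w_1)\le\frac\eta2\|\nabla f(w_1)\|+\frac{L\eta^2}8+\frac{\sqrt d\,G_\infty D^2}{2\eta}\le\frac Y2+\frac{L\eta^2}8+X .$$

The second inequality in (1) completes the proof. □

**Remark 3.** If $f$ is convex and $L$-smooth on all of $\mathbb R^d$, then $e_t\le\langle\delta_t,\Delta_t\rangle-\|\delta_t\|^2/(2L)$ by [9, Theorem 2.1.5]. This halves the bound on $e_t$ in (9), and the choice $\rho=3\tau c_{t-1}$ gives $K=27/4$. For $3/4\le\beta_1<\beta_2$, which includes the usual defaults, we then have $K/(1-\beta_2)\le1/(2\kappa)$. In this range the second repair costs only the factor $d$, on every domain.

**Corollary 1.** *(Constant Delay) Under the assumptions of Theorem 2, the average $\hat w_T=\frac1T\sum_{t=1}^Tw_t$ satisfies*

$$\mathbb E[f(\hat w_T)]-f(w^*)=O\Big(\frac1{p_{min}\sqrt T}+\sqrt{\frac{\log T}{p_{min}T}}+\frac\tau T+\frac{\tau^2\log T}T\Big).$$

*Proof.* Replacing $w_{t+1}$ by $w_t$ in (4) changes the sum by at most $\Omega$. Since $\mathbb E\,\tilde g_{t,i}^2\le G_\infty^2/p_{min}$, we have $\mathbb E\|\tilde g_{1:T,i}\|\le G_\infty\sqrt{T/p_{min}}$. Divide by $T$ and use convexity. □

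## 5 COUNTEREXAMPLES

Each example satisfies **A1–A4** and **B1**, and violates (5). All three use $\beta_1=0$, $\beta_2=3/4$, $G_\infty=1$ and $g_t=\nabla f(w_t)$, so that $\sigma=0$.

### 5.1 Dependence on the sparsity

**Example 1.** Let $d=\eta=1$, $p_t\equiv p$ and $D=8p\sqrt T$. Take $f(w)=w$ on $\mathcal W=[0,D]$, with $w_1=D$ and any fixed $\tau$.

At time $t$ the iterate moves with probability at most $p$, and by (2) it moves by at most $2/\sqrt t$. So $\mathbb E\,w_t\ge D-4p\sqrt T=D/2$ for all $t\le T+1$. The expected regret is therefore at least

$$\frac{DT}2=\frac{D^2\sqrt T}{16p}.$$

The first term of (5) is $3D^2\sqrt T/(2\sqrt p)$, which has order $T^{3/2}$ for fixed $p$. The remaining terms are $O(\sqrt{T\log T})$. Hence (5) fails for $p<1/576$ and large $T$, and the order $1/p_{min}$ in $C$ cannot be improved. With $\tau=0$, the example also contradicts [3, Theorem 1].

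### 5.2 Dependence on the domain

Now take $p_t\equiv1$, $\eta=5$, $\tau\ge100$ and $T=\tau^2$. Let $\varphi(x)=x^2/2$ for $|x|\le1$, and $\varphi(x)=|x|-1/2$ otherwise.

**Lemma 2.** *The iterates of Algorithm 1 for $\varphi$ on $[-4,4]$, started at $x_1=4$, satisfy $\sum_{t=1}^T\varphi(x_{t+1})\ge\tau^2/5$.*

*Proof.* For $t>\tau$, the iterate $x_{t+1}$ is $x_t-\alpha_t\varphi'(x_{t-\tau})$ clipped to $[-4,4]$, where $\alpha_t=5/\sqrt{t\hat v_t}$ and $\hat v_t\in[1/4,1]$. Thus $\alpha_t$ is non-increasing and at most $1$, and $\alpha_t\ge5/\tau$ for $t\le T$.

Suppose that $x_{s-\tau},\dots,x_s\ge1>x_{s+1}$, with $s\le T-\tau$. Then $x_{s+1}\ge0$. The next $\tau$ updates point left and have total length at least $5$, so the iterates decrease to $x_{s+\tau+1}=-4$.

Let $k\le\tau$ be least with $x_{s+k+1}\le-1$. Then $\alpha_{s+1}+\dots+\alpha_{s+k}<3$, so any $k$ later updates move the iterate by less than $3$. Consequently $x_{s+k+1},\dots,x_{s+k+\tau+1}\le-1$.

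Start from $x_1=\dots=x_{\tau+1}=4$ and repeat this argument with alternating signs. Up to time $T-\tau$, each visit to $(-1,1)$ lasts at most $\tau$ steps and follows at least $\tau+1$ steps outside that interval. So $\varphi(x_t)\ge1/2$ for at least half of the times $t\le T-\tau$. The sum is at least $(T-\tau)/4-1/2\ge\tau^2/5$. □

**Example 2.** Take $f(w)=\sum_i\varphi(w_i)$ on $[-4,4]^d$, started at $(4,\dots,4)$. Then $L=1$ and $D=8\sqrt d$. Each coordinate follows Lemma 2, so the regret is at least $d\tau^2/5$. However, (5) is

$$O\big(d^2\tau+d\tau\sqrt{\log\tau}+\tau^2\log\tau\big).$$

For $d=\lceil\sqrt\tau\rceil$ and large $\tau$, this is smaller than the regret. The $(\tau+1)^2$ term must therefore gain a factor of order at least $d/\log T$.

**Example 3.** Let $\lambda=\tau^{1/3}$. Take $f(x,y)=\varphi(x)$ on the segment $\mathcal W=\{(x,\lambda x):|x|\le4\}$, started at $(4,4\lambda)$. Then $D\le16\lambda$, and **B1** holds on $\mathcal W$ with $L=1/\lambda$.

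The second coordinate has weight zero, so the first coordinate follows Lemma 2. The regret is thus at least $\tau^2/5$. Both (5) and the right side of (4), for any fixed $K$, are

$$O\big(\lambda^2\tau+\tau\sqrt{\log\tau}+\lambda^{-1}\tau^2\log\tau\big)=O(\tau^{5/3}\log\tau).$$

So **B2** cannot be dropped. In this example the weighted projection stretches Euclidean steps by a factor of about $\lambda$, an effect that the step bound in [3, Lemma 6] overlooks.

## 6 CONCLUSION

The corrected regret bound for sparsified, delayed AMSGrad follows from inequality (6), used once on a box and twice on other domains. We have not optimized the constant $54$, and we do not know whether $K=1/2$ suffices under **B2** alone. The random-delay corollary of [3] is not treated here.
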